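\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Hom}{\mathcal H}
\newcommand{\Ker}{\operatorname{Ker}}

\begin{document}

\title[Limits of the Kalman condition]{On the limits of the Kalman condition for triangular degenerate systems with rational polynomial coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study parabolic systems on the unit ball of $\R^N$ governed by a Gegenbauer operator, which degenerates at the boundary. The diffusion matrix is diagonal, the coupling matrix is polynomial and triangular with constant diagonal, and all coefficients are rational. For $N\leqslant2$ we prove that the Kalman condition is equivalent to null controllability at every time. For $N\geqslant3$ this is false, even with equal diffusions, an affine coupling and one control acting on the whole ball: the minimal null control times of the systems that satisfy the Kalman condition are exactly the upper limits of computable sequences of nonnegative rationals. For $N\geqslant 3$, null controllability at every time is moreover $\Pi^0_3$-complete, so no condition that an algorithm checks mode by mode can replace the Kalman condition.
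\end{abstract}

\maketitle

\section{Introduction and main results}

This paper is concerned with the control system
\begin{equation}\label{syst}
\begin{cases}
\partial_tY=(\mathbf D\M+A(x))Y+Bv\mathbf 1_\omega&\text{in }(0,T)\times\Omega,\\
Y(0)=Y_0&\text{in }\Omega.
\end{cases}
\end{equation}
Here $\Omega$ is the unit ball of $\R^N$, the set $\omega\subset\Omega$ is open and nonempty, the state $Y$ has $n$ components and the control $v$ has $m$ components. We fix a rational number $\gamma>0$ and put $\rho=1-\sum x_j^2$, $\nu=N+2\gamma$ and $\mathcal E=x\cdot\nabla$. The diffusion operator is
\begin{equation}\label{M}
\M y=\rho^{-\gamma}\operatorname{div}\big(\rho^{\gamma}(I-x\otimes x)\nabla y\big)=\Delta y-\mathcal E(\mathcal E+\nu)y.
\end{equation}
It degenerates on $\partial\Omega$ in the normal direction. For $N=1$, the variable $\xi=\int\rho^\gamma dx$ turns it into a strongly degenerate operator $(ay_\xi)_\xi$, where $a$ vanishes at both ends of the interval to the order $(2\gamma+1)/(\gamma+1)\in(1,2)$. Our assumption on the data is
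\begin{equation}\tag{H}\label{H}
\begin{cases}
\mathbf D=\operatorname{diag}(d_1,\dots,d_n)\text{ with rational }d_i>0,\qquad B\in\Q^{n\times m},\\
A=(a_{ij})\text{ is upper triangular, with }a_{ij}\in\Q[x_1,\dots,x_N]\text{ and }a_{ii}\in\Q.
\end{cases}
\end{equation}
We call the system \emph{simple} if, in addition, $\mathbf D=I$, the entries of $A$ are affine, $m=1$ and $B=(0,\dots,0,1)^*$.

For constant matrices, with $\mathbf D$ diagonalizable and $A$ arbitrary, Ammar Khodja, Benabdallah, Dupaix and Gonz\'alez-Burgos \cite{ABDG} proved that a uniformly parabolic system is null controllable at every time if and only if the adjoint of its Kalman operator is injective. Ait Benhassi, Fadili and Maniar \cite{AFM} obtained the same criterion for degenerate operators on an interval. It amounts to one rank condition for each eigenvalue of the diffusion operator. Later works treat non-diagonalizable diffusion matrices \cite{AFM2,LZ}, measurable control sets \cite{CL} and time-dependent matrices \cite{ALL}.

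Less is known when $A$ depends on $x$. A cascade is null controllable at every time if its couplings have a sign and are bounded away from zero on a common open part of $\omega$ \cite{GT}. For two heat equations on an interval whose coupling is supported away from $\omega$, a positive minimal time may appear, and it takes any prescribed value for a suitable bounded coupling \cite{ABGT16}. Formulas for such times are given in \cite{ABGM,BBM} and, for triangular systems of any size on an interval, in \cite{LPT}. In the examples of \cite{ABGT16} the obstruction is geometric and the coupling has infinitely many free parameters. Under \eqref{H} the data form a finite list of rationals, and we shall see that the position of $\omega$ plays no role. One could therefore expect an algebraic criterion like that of \cite{AFM}. We show that this expectation is correct exactly when $N\leqslant2$, and we determine how far it fails for $N\geqslant3$.

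Let $\mathfrak m$ be the probability measure proportional to $\rho^\gamma dx$, and let $H=L^2(\Omega,\mathfrak m)$. The norm and scalar product of $H$ and of its powers are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The operator \eqref{M} is essentially self-adjoint on polynomials (see Section~2), and $\M$ denotes its closure, which is the no-flux realization. Then $L=\mathbf D\M+A$ generates a semigroup on $H^n$, and \eqref{syst} is well posed for $Y_0\in H^n$ and $v\in L^2(0,T;H^m)$.

Let $q\geqslant 0$ be the degree of $A$ and $r=n(2nq+1)$. The Kalman operator is $\K=[B|LB|\cdots|L^{r-1}B]$. We consider its adjoint
\[
\K^*\varphi=(B^*L^{*k}\varphi)_{0\leqslant k<r}\quad\text{on }\mathbb D^n,\qquad\mathbb D=\bigcap_kD(\M^k).
\]
The \emph{Kalman condition} is
\begin{equation}\label{Kal}
\Ker(\K^*)=\{0\}.
\end{equation}
For constant $A$ we have $r=n$, as in \cite{ABDG,AFM}. By duality, \eqref{syst} is null controllable at time $T$ if and only if
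\begin{equation}\label{obs}
\|e^{TL^*}\varphi\|^2\leqslant C\int_0^T\|\mathbf 1_\omega B^*e^{tL^*}\varphi\|^2dt\qquad\text{for all }\varphi\in H^n.
\end{equation}
Let $T_0\in[0,\infty]$ be the infimum of these times. Theorem \ref{thm:time} below shows that, under \eqref{H}, $T_0$ does not depend on $\omega$ and \eqref{Kal} is equivalent to approximate controllability. In particular, one may take $\omega=\Omega$ in the following statements.

\begin{theorem}\label{main1}
Assume \eqref{H} and $N\leqslant2$. Then \eqref{syst} is null controllable at every time $T>0$ if and only if \eqref{Kal} holds.
\end{theorem}

\begin{theorem}\label{main2}
Let $N\geqslant3$ and $\tau\in[0,\infty]$. The following are equivalent.
\begin{enumerate}
\item Some system satisfying \eqref{H} and \eqref{Kal} has $T_0=\tau$.
\item Some simple system satisfying \eqref{Kal} has $T_0=\tau$.
\item $\tau=\limsup_k t_k$ for a computable sequence $(t_k)$ of nonnegative rationals.
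\end{enumerate}
\end{theorem}

Thus $1$, $\pi$, $\infty$ and Chaitin's non-computable halting probability are all minimal times of simple, approximately controllable systems on the three-dimensional ball. The number of equations depends on $\tau$. The finite numbers in (3) are the nonnegative $\Pi_2$ reals of \cite{ZW}.

One may still hope to replace \eqref{Kal} by a better condition. Recall that a set of integers is $\Pi^0_3$ if it has the form $\{e:\forall j\,\exists k\,\forall l\ \mathsf R(e,j,k,l)\}$ with $\mathsf R$ decidable. It is $\Pi^0_3$-complete if, in addition, every $\Pi^0_3$ set is its preimage under a computable map. Such a set cannot be defined with two blocks of quantifiers \cite[Chapter 14]{Rog}.

\begin{theorem}\label{main3}
Let $N\geqslant3$. The set of data $\mathsf S=(\mathbf D,A,B)$ satisfying \eqref{H} for which \eqref{syst} is null controllable at every time is $\Pi^0_3$-complete. The reductions can be chosen to produce only simple systems that satisfy \eqref{Kal}. In particular, even among these systems, null controllability at every time is not equivalent to any condition
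\[
\forall\ell\in\N\ \ \mathsf R(\mathsf S,\ell)\qquad\text{or}\qquad\exists C\in\N\ \ \forall\ell\in\N\ \ \mathsf R(\mathsf S,C,\ell)
\]
with $\mathsf R$ decidable.
\end{theorem}

The first form covers rank conditions on rational matrices computed from the data and the mode number. The second covers Diophantine conditions, such as a lower bound $C^{-1}(\ell+1)^{-C}$ for their singular values.

The reason for the threshold is as follows. The $\ell$-th eigenvalue of $-\M$ is of order $\ell^2$ and has multiplicity of order $\ell^{N-1}$. An injective integer matrix of that size, with entries of polynomial growth, has singular values at least $\exp(-C\ell^{N-1}\log\ell)$. Dissipation beats this loss when $N\leqslant2$. When $N=3$, the eigenspace has a basis indexed by three counters with sum $\ell$. We design the coupling so that the least observable eigenfunction follows the run of a counter machine on this basis, and loses a fixed factor at each of about $\ell^2$ selected steps.

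The formula for $T_0$ is obtained by the moment method \cite{FR,ABGT11}, and is the analogue of the one-dimensional singular value formula of \cite{LPT}. The facts on orthogonal polynomials are classical \cite[Section 5.2]{DX}. The coding of registers by exponents of primes is due to Minsky \cite{Min}. The model for a statement like Theorem \ref{main2} is the description of the entropies of multidimensional shifts of finite type by Hochman and Meyerovitch \cite{HM}. For recent undecidability results on nonlinear ordinary differential equations, see \cite{Kor,SLL}.

Section 2 describes the eigenspaces of $\M$ and $L^*$ and proves the arithmetic lower bound. Section 3 contains the observability estimates, first for a general system and then for the systems attached to machines. The three theorems are proved at the end of Section 4.

The letter $C$ denotes constants that may depend on the system, on $\omega$ and on $T$, but not on the mode number $\ell$ or on the functions being estimated. We write
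\[
X\preceq Y\quad\text{if}\quad X\leqslant(\ell+2)^{C(\ell+1)}\,Y,
\]
and $X\asymp Y$ if $X\preceq Y\preceq X$. These factors are $e^{o(\ell^2)}$, so they do not affect minimal times.

\section{Spectrum of $\M$ and polynomial tools}

Let $\Pol$ be the space of real polynomials, $\Pol_\ell$ the subspace of those of degree at most $\ell$, and $\Hom_\ell$ the space of homogeneous ones of degree $\ell$. For $f\in\Pol$, let $|f|$ be the sum of the absolute values of the coefficients of $f$. Let $V_\ell$ be the orthogonal complement of $\Pol_{\ell-1}$ in $\Pol_\ell$, with $V_\ell=\{0\}$ for $\ell<0$. The orthogonal projections onto $V_\ell$ and onto the closure of $\bigoplus_{k\geqslant d}V_k$ are $\Pi_\ell$ and $\Pi_{\geqslant d}$.

The operator \eqref{M} is symmetric on $\Pol$ and preserves each $\Pol_\ell$, hence each $V_\ell$. Comparing leading terms gives
\[
\M=-\lambda_\ell\ \text{ on }V_\ell,\qquad\lambda_\ell=\ell(\ell+\nu).
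\]
Since $\Pol$ is dense in $H$, this also proves essential self-adjointness.

\begin{lemma}\label{lem:norms}
Fix $c\in\N$. For $f\in\Pol_{\ell+c}$ we have $\|f\|\asymp\|\mathbf 1_\omega f\|\asymp|f|$. Moreover:
\begin{enumerate}
\item $\|Ef\|\preceq\|f\|$ for each fixed differential operator $E$ with polynomial coefficients;
\item $\|\Pi_{\geqslant d}f\|\preceq\|\Pi_{\geqslant d+1}(x_1f)\|$, uniformly in $d\in\Z$;
\item $\|\Pi_kp\|\asymp|p|$ for $p\in\Hom_k$ and $k\leqslant\ell+c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $\|\mathbf 1_\omega f\|\leqslant\|f\|\leqslant|f|$. Choose a closed cube in $\omega$; on it $\rho^\gamma$ is bounded below. The orthonormal tensor Legendre polynomials of this cube with total degree at most $k$ form a basis of $\Pol_k$. By the three-term recurrence they satisfy $|\cdot|\leqslant C^{k+1}$. Expanding $f$ in this basis gives $|f|\leqslant C^{\ell+1}\|\mathbf 1_\omega f\|$.

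Assertion (1) is clear for the norm $|\cdot|$. Next, $\|\Pi_{\geqslant d}f\|$ is the distance from $f$ to $\Pol_{d-1}$. It is therefore $\asymp$ the sum of the absolute values of the coefficients of $f$ of degree at least $d$. This gives (2) and (3).
\end{proof}

Multiplication by $x_j$ is symmetric, raises the degree by one and changes the parity. Hence, for $u\in V_\ell$,
\[
x_ju=X_j^+u+X_j^-u,\qquad X_j^\pm u\in V_{\ell\pm1}.
\]
In particular $L$ and $L^*$ preserve $\mathbb D^n$. For $p\in\Hom_\ell$, the eigenvalue equation shows that $\Pi_\ell p=p-\Delta p/(\lambda_\ell-\lambda_{\ell-2})$ modulo $\Pol_{\ell-4}$. It follows that
\begin{equation}\label{rec}
X_j^+\Pi_\ell p=\Pi_{\ell+1}(x_jp),\qquad
X_j^-\Pi_\ell p=\Pi_{\ell-1}\Big(\frac{\Delta(x_jp)}{\lambda_{\ell+1}-\lambda_{\ell-1}}-\frac{x_j\Delta p}{\lambda_\ell-\lambda_{\ell-2}}\Big),
\end{equation}
where fractions with zero numerator are omitted.

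We shall use the first order operators
\[
\Gamma_j=2\partial_j-x_j(2\mathcal E+\nu),\qquad J_{jk}=x_j\partial_k-x_k\partial_j,\qquad\delta_j=\rho\,\partial_j-2\gamma x_j .
\]
The rotations $J_{jk}$ commute with $\M$, and
\begin{equation}\label{delta}
\delta_j=\tfrac12\Gamma_j+(\tfrac\nu2-2\gamma)x_j+\sum_kx_kJ_{jk}.
\end{equation}
Put $b_\ell=2\ell+\nu$, so that $b_\ell^2=4\lambda_\ell+\nu^2$. We have
\begin{equation}\label{comm}
[\M,x_j]=\Gamma_j-x_j,\qquad\Gamma_j=b_\ell(X_j^--X_j^+)\ \text{ on }V_\ell,\qquad[\M,\Gamma_j]=x_j(\nu^2-4\M)-\Gamma_j .
\end{equation}
The first identity follows directly from \eqref{M}. The other two follow in turn, because $\M+\lambda_\ell$ equals $-(b_\ell+1)$ on $V_{\ell+1}$ and $b_\ell-1$ on $V_{\ell-1}$.

The next proposition expresses multiplication and differentiation of homogeneous polynomials by operators that do not depend on $\ell$.

\begin{proposition}\label{prop:rod}
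The Rodrigues map $R_\ell p=\rho^{-\gamma}p(\partial)\rho^{\ell+\gamma}$ is an isomorphism from $\Hom_\ell$ onto $V_\ell$. For $p,p'\in\Hom_\ell$ and $w\in V_\ell$,
\begin{align}
\|R_\ell p\|&\asymp|p|,\label{rod1}\\
\|\delta_jR_\ell p-\delta_iR_\ell p'\|&\asymp|x_jp-x_ip'|,\label{rod2}\\
\|\Gamma_iR_\ell p+x_iw\|&\asymp\|w-b_\ell R_\ell p\|+|\partial_ip|.\label{rod3}
\end{align}
\end{proposition}

\begin{proof}
Since $\partial_j(\rho^sf)=\rho^{s-1}(\rho\partial_jf-2sx_jf)$, we have $R_\ell p\in\Pol_\ell$ and $|R_\ell p|\preceq|p|$. Let $\kappa_\ell=\int\rho^\ell d\mathfrak m$, so that $\kappa_\ell\asymp1$. The derivatives of $\rho^{\ell+\gamma}$ of order less than $\ell$ vanish on $\partial\Omega$. Integration by parts therefore gives
\begin{equation}\label{pair}
\langle R_\ell p,f\rangle=(-1)^\ell\kappa_\ell\,p(\partial)f\qquad(f\in\Pol_\ell).
\end{equation}
Hence $R_\ell p\in V_\ell$. For $f=p=\sum p_\alpha x^\alpha$ we get $\kappa_\ell\sum\alpha!\,p_\alpha^2\leqslant\|R_\ell p\|\,|p|$. This proves \eqref{rod1}, and $R_\ell$ is onto because the dimensions agree.

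This argument and Lemma \ref{lem:norms} are valid for every exponent greater than $-1$, in particular for $\gamma-1$. Let $R'$ be the Rodrigues map for that exponent. Since $\delta_j=\rho^{1-\gamma}\partial_j\rho^\gamma$, we have $\delta_jR_\ell p=R'_{\ell+1}(x_jp)$. The norms attached to $\gamma$ and $\gamma-1$ are both $\asymp|\cdot|$, and \eqref{rod2} follows.

For $f\in V_{\ell-1}$ we have $p(\partial)(x_if)=(\partial_ip)(\partial)f$. So for $\ell\geqslant1$, \eqref{pair} gives
\[
X_i^-R_\ell p=-\frac{\kappa_\ell}{\kappa_{\ell-1}}R_{\ell-1}(\partial_ip).
\]
For $\ell=0$, both $X_i^-R_0p$ and $\partial_ip$ vanish. Put $w'=w-b_\ell R_\ell p$. By \eqref{comm},
\[
\Gamma_iR_\ell p+x_iw=X_i^+w'+\big(X_i^-w'+2b_\ell X_i^-R_\ell p\big),
\]
and this sum is orthogonal. We have $\|X_i^-w'\|\leqslant\|w'\|$, and $\|X_i^+w'\|\asymp\|w'\|$ by \eqref{rec} and Lemma \ref{lem:norms}(3). This proves \eqref{rod3}.
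\end{proof}

We now assume \eqref{H} and turn to $L^*$. Let
\[
\Lambda=\{d_i\lambda_k-a_{ii}:1\leqslant i\leqslant n,\ k\geqslant0\}.
\]
For $\mu\in\Lambda$, call $k$ a \emph{level} of $\mu$ if $\mu=d_i\lambda_k-a_{ii}$ for some $i$. There are at most $n$ levels, and for large $\mu$ all of them are comparable to $\sqrt\mu$. In estimates involving $\mu$, the letter $\ell$ denotes the largest level. Let $F_\mu$ be the sum of the spaces $V_k^n$ with $k$ at distance at most $2nq$ from a level of $\mu$. Let $G_\mu\subset\Pol^n$ be the generalized eigenspace of $L^*$ for the eigenvalue $-\mu$.

\begin{proposition}\label{prop:G}
We have $\Pol^n=\bigoplus_{\mu\in\Lambda}G_\mu$, with $\{0\}\neq G_\mu\subset F_\mu$ and $(L^*+\mu)^nG_\mu=\{0\}$. Each $V_\ell^n$ is annihilated by a monic polynomial in $L$ of degree $r$.
\end{proposition}

\begin{proof}
We have $(L^*\varphi)_i=(d_i\M+a_{ii})\varphi_i+\sum_{j<i}a_{ji}\varphi_j$. So the finite-dimensional space
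\[
W_\ell=\Big\{\varphi:\ \varphi_i\in\bigoplus_{|k-\ell|\leqslant(i-1)q}V_k\ \text{ for all }i\Big\}\supset V_\ell^n
\]
is invariant under $L^*$. On it, $L^*$ is block triangular with self-adjoint diagonal blocks $d_i\M+a_{ii}$. It is therefore annihilated by
\[
\prod_{i=1}^n\ \prod_{k\geqslant0,\ |k-\ell|\leqslant(i-1)q}(L^*+d_i\lambda_k-a_{ii}).
\]
This product has at most $r$ factors, each of which corresponds to an eigenvalue on $W_\ell$ and occurs at most $n$ times. Since the $W_\ell$ span $\Pol^n$, the assertions on $G_\mu$ follow. For $L$, reverse the order of the components.
\end{proof}

The role of the modal Kalman matrices of \cite{ABDG,AFM} is played by the numbers
\begin{equation}\label{sigma}
\sigma_\mu=\min_{\varphi\in G_\mu,\ \|\varphi\|=1}\Big(\sum_{k<n}\|B^*(L^*+\mu)^k\varphi\|^2\Big)^{1/2}.
\end{equation}
Note that $\sigma_\mu\preceq1$. In the other direction, we have an estimate of Liouville type.

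\begin{proposition}\label{prop:liou}
If $\sigma_\mu>0$, then $\log(1/\sigma_\mu)\leqslant C(\ell+1)^{\max(1,N-1)}\log(\ell+2)$.
\end{proposition}

\begin{proof}
The map $\varphi\mapsto((L^*+\mu)\varphi,B^*\varphi)$ is injective on $F_\mu$, because a nonzero element of its kernel would lie in $G_\mu$ and give $\sigma_\mu=0$. Write its matrix in the bases $\Pi_{|\alpha|}x^\alpha$. Only boundedly many spaces $V_k$ are involved, all with $k\leqslant\ell+C$. So the matrix has at most $C(\ell+1)^{N-1}$ rows and columns. By \eqref{rec} and \eqref{H}, after multiplication by a positive integer at most $(\ell+2)^C$, it has integer entries and norm at most $(\ell+2)^C$.

The Gram determinant of this integer matrix is a positive integer, so the product of its singular values is at least $1$. The smallest one is thus at least $(\ell+2)^{-C(\ell+1)^{N-1}}$. By Lemma \ref{lem:norms}(3),
\[
\|\varphi\|\leqslant\Theta\big(\|(L^*+\mu)\varphi\|+\|B^*\varphi\|\big)\quad\text{on }F_\mu,\qquad\Theta=(\ell+2)^{C(\ell+1)^{\max(1,N-1)}}.
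\]
For $\varphi\in G_\mu$, apply this successively to $(L^*+\mu)^k\varphi$, $0\leqslant k<n$. Since $(L^*+\mu)^n\varphi=0$, we obtain $\|\varphi\|\leqslant\Theta^n\sum_{k<n}\|B^*(L^*+\mu)^k\varphi\|$.
\end{proof}

\section{Observability estimates}

\subsection{Estimate for a general triangular system}

We use the following case of \cite[Theorem 1.2]{ABGT11}. Let $T>0$ and $n\geqslant1$. Let $(\mu_j)$ be positive numbers with $\inf_j(\mu_{j+1}-\mu_j)>0$ and $\sum1/\mu_j<\infty$. Then the functions $t^ke^{-\mu_jt}$, $0\leqslant k<n$, have a biorthogonal family $(\psi_{j,k})$ in $L^2(0,T)$ such that $\|\psi_{j,k}\|_{L^2(0,T)}\leqslant C_\varepsilon e^{\varepsilon\mu_j}$ for every $\varepsilon>0$.

The elements of $\Lambda$ are rationals with a common denominator, and they grow quadratically. So this result applies to a translate of $\Lambda$, and hence to $\Lambda$ itself after multiplication by an exponential.

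\begin{theorem}\label{thm:time}
Assume \eqref{H}. Condition \eqref{Kal} holds if and only if $\sigma_\mu>0$ for all $\mu\in\Lambda$. If it fails, \eqref{syst} is neither approximately nor null controllable at any time. If it holds, \eqref{syst} is approximately controllable at every time, and
\begin{equation}\label{T0}
T_0=\limsup_{\mu\in\Lambda,\ \mu\to\infty}\frac{\log(1/\sigma_\mu)}{\mu}.
\end{equation}
\end{theorem}

\begin{proof}
If $\sigma_\mu=0$, there is a nonzero $\varphi\in G_\mu$ with $B^*L^{*k}\varphi=0$ for all $k$. Then $\K^*\varphi=0$ and $B^*e^{tL^*}\varphi=0$, while $e^{TL^*}\varphi\neq0$. So \eqref{Kal} and both controllability properties fail.

Assume now that all the $\sigma_\mu$ are positive, and fix $T>0$. Let $\mathcal O(\varphi)$ be the square root of the integral in \eqref{obs}. For $\varphi=\sum\varphi_\mu\in\Pol^n$, with $\varphi_\mu\in G_\mu$,
\[
B^*e^{tL^*}\varphi=\sum_\mu\sum_{k<n}\frac{t^k}{k!}e^{-\mu t}B^*(L^*+\mu)^k\varphi_\mu .
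\]
Integration against the biorthogonal family gives $\|\mathbf 1_\omega B^*(L^*+\mu)^k\varphi_\mu\|\leqslant C_\varepsilon e^{\varepsilon\mu}\mathcal O(\varphi)$. Lemma \ref{lem:norms} allows us to remove $\mathbf 1_\omega$. Hence, for every $\varepsilon>0$,
\begin{equation}\label{modal}
\|\varphi_\mu\|\leqslant C_\varepsilon\sigma_\mu^{-1}e^{\varepsilon\mu}\mathcal O(\varphi).
\end{equation}

A given $f\in\Pol^n$ is orthogonal to all but finitely many $F_\mu$. So $|\langle\varphi,f\rangle|\leqslant C_f\mathcal O(\varphi)$, and by density this holds for all $\varphi\in H^n$. Thus $\mathcal O(\varphi)=0$ implies $\varphi=0$, which is approximate controllability.

Let $\varphi\in\Ker(\K^*)$ and $f\in V_\ell^m$. Then $\langle\varphi,L^kBf\rangle=0$ for $k<r$, and hence for all $k$ by Proposition \ref{prop:G}. So $\langle\varphi,e^{tL}Bf\rangle=0$ for all $t$. As $\ell$ and $f$ are arbitrary, $\mathcal O(\varphi)=0$ and $\varphi=0$. This proves \eqref{Kal}.

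Let $\tau$ be the right-hand side of \eqref{T0}. It is nonnegative because $\sigma_\mu\preceq1$. On $G_\mu$, the operators $e^{\pm T(L^*+\mu)}$ are fixed polynomials in $L^*+\mu$, so
\[
\|e^{TL^*}\varphi_\mu\|\asymp e^{-\mu T}\|\varphi_\mu\|.
\]
If $T>\tau$, summing \eqref{modal} with $\varepsilon$ small gives \eqref{obs} on $\Pol^n$, and then on $H^n$ by density. Conversely, if \eqref{obs} holds, we apply it to a minimizer in \eqref{sigma}. This gives $e^{-\mu T}\preceq\sigma_\mu$, so $\tau\leqslant T$.
\end{proof}

\subsection{Estimate for the system attached to a differential constraint}

We call a matrix $E$ of differential operators \emph{admissible} if each entry is a sum of terms $c(x)Q$, where $c$ is affine with rational coefficients and $Q$ is one of $1$, $\M$, $\Gamma_j$, $J_{jk}$. By \eqref{delta}, the $\delta_j$ are admissible. If $E$ has $n_0$ columns, put
\[
e_\ell(E)=\min\{\|Eu\|:\ u\in V_\ell^{n_0},\ \|u\|=1\}.
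\]

\begin{proposition}\label{prop:red}
From an admissible $E$ one can compute a simple system with the following properties. It satisfies \eqref{Kal} if and only if $e_\ell(E)>0$ for all $\ell\geqslant0$, and in that case
\[
T_0=\limsup_{\ell\to\infty}\ \ell^{-2}\log\big(1/e_\ell(E)\big).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: the system.} We describe the adjoint equation $\partial_t\varphi=L^*\varphi$. Put $P=\partial_t-\M$. The first unknowns are $u$, $u'$, $h_{jk}$, $g_j$, $f_j$ ($1\leqslant j,k\leqslant N$), each with $n_0$ components. They satisfy
\begin{equation}\label{base}
Pu=Pu'=Ph_{jk}=0,\qquad Pg_j=g_j-x_j(\nu^2u-4u'),\qquad Pf_j=x_ju-g_j .
\end{equation}
Let $\widetilde E$ be the expression obtained from $Eu$ by replacing $\M u$, $\Gamma_ju$, $J_{jk}u$ with $u'$, $g_j$, $h_{jk}$. List the scalar components of
\begin{equation}\label{rows}
f_j-x_ju,\qquad2h_{jk}-x_jg_k+x_kg_j,\qquad\widetilde E
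\end{equation}
as $y_5,y_{10},\dots,y_{5M}$, and put $y_i=0$ when $5\nmid i$. Let $\mathsf d$ be the denominator of $\nu$ and $c_0=1/(2\mathsf d)$. The remaining unknowns are scalar and satisfy
\begin{equation}\label{chain}
(P+c_0)z_i=x_1z_{i-1}+y_i\qquad(1\leqslant i\leqslant5M),
\end{equation}
with the convention $z_0=0$. The observation is $B^*\varphi=z_{5M}$.

With the unknowns in the order listed, this is the adjoint of a simple system. Its set $\Lambda$ is the disjoint union of the families $(\lambda_\ell)$, $(\lambda_\ell-1)$ and $(\lambda_\ell+c_0)$. Indeed $\lambda_{\ell+1}-\lambda_\ell>1$, and only the first two families lie in $\mathsf d^{-1}\Z$. By Theorem \ref{thm:time}, it suffices to prove that
\begin{equation}\label{goal}
\sigma_{\lambda_\ell}\asymp e_\ell(E),\qquad\sigma_{\lambda_\ell-1}\asymp\sigma_{\lambda_\ell+c_0}\asymp1 .
\end{equation}

Consider a solution with $\varphi(0)\in G_\mu$. All the functions below have the form
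\[
F=e^{-\mu t}\sum_{k<n}\frac{t^k}{k!}F_k,\qquad\deg F_k\leqslant\ell+C.
\]
Put $[F]=\sum\|F_k\|$ and $\eta=[z_{5M}]$. Up to constants, $\eta$ is the expression minimized in \eqref{sigma}, evaluated at $\varphi(0)$. We say that $F$ is \emph{small} if $[F]\preceq\eta$. Smallness is preserved by $\partial_t$, by differential operators with polynomial coefficients, and by the projections $\Pi_{\geqslant d}$, which commute with $P$.

\textbf{Step 2: all $y_i$ and $z_i$ are small.} If $\mu=\lambda_\ell+c_0$, the unknowns of \eqref{base} vanish, and so do the $y_i$. Then \eqref{chain} and Lemma \ref{lem:norms}(2) with $d=0$ show by descending induction that all $z_i$ are small.

Let now $\mu\in\{\lambda_\ell,\lambda_\ell-1\}$. On the coefficients $(F_k)$, the operator $P+c_0$ acts as $c_0-\mu-\M$ plus a nilpotent shift that commutes with it. Since $|c_0-\mu+\lambda_k|\geqslant c_0$ for all $k$, it is invertible and
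\begin{equation}\label{inv}
[F]\leqslant C\,[(P+c_0)F].
\end{equation}
The functions $u$, $u'$, $h_{jk}$ take their values in $V_\ell^{n_0}$. Projecting \eqref{base} onto $V_k$ with $|k-\ell|>1$, we find $\Pi_kg_j=0$ and then $\Pi_kf_j=0$, since $\mu\notin\{\lambda_k-1,\lambda_k\}$. Therefore
\begin{equation}\label{band}
\Pi_{\geqslant\ell+3}\,y_i=0,\qquad\Pi_{\geqslant\ell-2}\,y_i=y_i .
\end{equation}

Suppose that $\Pi_{\geqslant d+1}z_i$ is small and $\Pi_{\geqslant d+1}y_i=0$. Then $\Pi_{\geqslant d}z_{i-1}$ is small, by \eqref{chain} and Lemma \ref{lem:norms}(2). With $d=\ell+2$, descending induction shows that $\Pi_{\geqslant\ell+2}z_i$ is small for every $i$. For $1\leqslant k<M$ we use the same implication four more times, at $i=5k+4,\dots,5k+1$, where $y_i=0$. We find that $\Pi_{\geqslant\ell-2}z_{5k}$ is small. This is also true for $k=M$.

We now use ascending induction. Suppose that $z_{i-1}$ is small. If $5\nmid i$, then $y_i=0$. If $5\mid i$, then by \eqref{band}
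\[
y_i=(P+c_0)\Pi_{\geqslant\ell-2}z_i-\Pi_{\geqslant\ell-2}(x_1z_{i-1}),
\]
which is small. In both cases $z_i$ is small, by \eqref{chain} and \eqref{inv}.

\textbf{Step 3: proof of \eqref{goal}.} From \eqref{comm} and \eqref{base} we get
\[
P(f_j-x_ju)=\Gamma_ju-g_j,\qquad(P-1)(g_j-\Gamma_ju)=4x_j(u'-\M u).
\]
The expressions \eqref{rows} are small. Hence so are, successively, $g_j-\Gamma_ju$, then $u'-\M u$ (by Lemma \ref{lem:norms}(2)), then $h_{jk}-J_{jk}u$ (because $2J_{jk}=x_j\Gamma_k-x_k\Gamma_j$), and finally $Eu$. Thus
\[
\|\varphi(0)\|\preceq[u]+\eta,\qquad[Eu]\preceq\eta .
\]
If $\mu\neq\lambda_\ell$, then $u=0$ and so $1\preceq\sigma_\mu$. If $\mu=\lambda_\ell$, then $u=e^{-\mu t}u_0$ with $u_0\in V_\ell^{n_0}$. Since $e_\ell(E)\preceq1$, we obtain $e_\ell(E)\preceq\sigma_\mu$.

Conversely, let $u_0$ realize the minimum $e_\ell(E)$. The functions
\[
u=e^{-\lambda_\ell t}u_0,\quad u'=\M u,\quad h_{jk}=J_{jk}u,\quad g_j=\Gamma_ju,\quad f_j=x_ju
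\]
solve \eqref{base}, and the expressions \eqref{rows} are $0$, $0$ and $Eu$. We solve \eqref{chain} by inverting $P+c_0$ as in \eqref{inv}. This gives an eigenvector $\varphi(0)$ with $\|\varphi(0)\|\geqslant1$ and $\eta\preceq\|Eu_0\|$. Hence $\sigma_{\lambda_\ell}\preceq e_\ell(E)$.
\end{proof}

\subsection{Estimate for the constraint attached to a machine}

Let $N\geqslant3$. A \emph{machine} has a finite set $S$ of states, with an initial state $s_0$ and a final state $s_*$. To each $s\neq s_*$ are attached two distinct indices $i=i(s)$ and $j=j(s)$ in $\{1,2,3\}$, and two states $s^+$ and $s^0$. Some states are \emph{marked}.

A configuration is a pair $(s,\alpha)\in S\times\N^N$, where $\alpha_i$ is the number of tokens in counter $i$. Let $\mathbf e_i$ be the unit vectors of $\N^N$. For $s\neq s_*$, one step of the machine is
\[
(s,\alpha)\longmapsto
\begin{cases}
(s^+,\alpha-\mathbf e_i+\mathbf e_j)&\text{if }\alpha_i>0,\\
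(s^0,\alpha)&\text{if }\alpha_i=0.
\end{cases}
\]
The step is marked if $s$ is marked and $\alpha_i>0$. The machine is \emph{total} if, for every $\ell\geqslant0$, its run from $(s_0,\ell\mathbf e_3)$ reaches the state $s_*$. We then denote by $\mathcal N(\ell)$ the number of marked steps in this run.

\begin{proposition}\label{prop:mach}
From a total machine and a rational $\beta\in[0,1)$ one can compute an admissible $E$ such that, for all $\ell\geqslant0$,
\[
e_\ell(E)\asymp\Big(\frac{1+\beta\lambda_\ell}{2+\lambda_\ell}\Big)^{\mathcal N(\ell)}.
\]
\end{proposition}

\begin{proof}
Put $\beta_s=\beta$ if $s$ is marked and $\beta_s=1$ otherwise. The components of $u$ are $U_s$ for $s\in S$; $U_s^+$, $U_s^0$, $\widetilde U_s$ for $s\neq s_*$; $Z$; and $\widetilde Z_k$ for $1\leqslant k\leqslant N$, $k\neq3$. With $i=i(s)$ and $j=j(s)$, the components of $Eu$ are
\begin{gather}
\Gamma_iU_s^0+x_i\widetilde U_s,\qquad\delta_j(U_s-U_s^0)-\delta_iU_s^+\qquad(s\neq s_*),\label{E1}\\
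\Gamma_kZ+x_k\widetilde Z_k\qquad(k\neq3),\label{E2}\\
(2-\M)(U_s-\mathbf 1_{s=s_0}Z)-\sum_{\varsigma:\,\varsigma^+=s}(1-\beta_\varsigma\M)U_\varsigma^+-\sum_{\varsigma:\,\varsigma^0=s}(1-\M)U_\varsigma^0\qquad(s\in S),\label{E3}\\
U_{s_*}.\label{E4}
\end{gather}

We identify a configuration $(s,\alpha)$ having $\ell$ tokens with the element of $\Hom_\ell^S$ whose only nonzero entry is $x^\alpha$, in position $s$. Let $\mathsf W$ be the linear map of $\Hom_\ell^S$ that sends the configurations with state $s_*$ to $0$, and any other configuration to its successor multiplied by
\[
\theta=\frac{1+\lambda_\ell}{2+\lambda_\ell}\ \text{ for an unmarked step},\qquad\theta'=\frac{1+\beta\lambda_\ell}{2+\lambda_\ell}\ \text{ for a marked step}.
\]
For the norm $|p|=\sum_s|p_s|$, the map $\mathsf W$ has norm at most $\theta$. So $(I-\mathsf W)^{-1}$ exists and has norm at most $2+\lambda_\ell$. This bound takes care of all the configurations outside the run, including those that lie on cycles.

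Let $\iota$ be the initial configuration and $\bar p=(I-\mathsf W)^{-1}\iota=\sum_k\mathsf W^k\iota$. Then $1\leqslant|\bar p|\leqslant2+\lambda_\ell$. The run terminates, so it repeats no configuration, and it uses only three counters. It therefore has at most $(\#S)(\ell+1)^2$ steps. Since $\theta^{(\ell+1)^2}$ is bounded below by a positive constant,
\[
\chi:=|\bar p_{s_*}|\asymp(\theta')^{\mathcal N(\ell)},\qquad0<\chi\leqslant1 .
\]
It remains to show that $e_\ell(E)\asymp\chi$.

Let $u$ have its components in $V_\ell$, and put $\eta=\|Eu\|$. Write $U_s$, $U_s^+$, $U_s^0$, $Z$ as the images under $R_\ell$ of $p_s$, $p_s^+$, $p_s^0$, $\zeta$. Let $\approx$ denote equality up to a term of norm $\preceq\eta$. By \eqref{E1} and Proposition \ref{prop:rod},
\[
\widetilde U_s\approx b_\ell U_s^0,\qquad\partial_ip_s^0\approx0,\qquad x_j(p_s-p_s^0)\approx x_ip_s^+ .
\]
The second relation gives $p_s^0\approx p_s^0|_{x_i=0}$. In the third we separate the monomials that contain $x_i$ from the others. We obtain
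\begin{equation}\label{split}
p_s^0\approx p_s|_{x_i=0},\qquad p_s^+\approx\frac{x_j}{x_i}\big(p_s-p_s|_{x_i=0}\big).
\end{equation}
In the same way, \eqref{E2} gives $\widetilde Z_k\approx b_\ell Z$ and $\zeta\approx cx_3^\ell$, where $c$ is the coefficient of $x_3^\ell$ in $\zeta$. Dividing \eqref{E3} by $2+\lambda_\ell$ and using \eqref{split}, we find $p-\mathsf Wp\approx c\iota$ for $p=(p_s)$. Hence $p\approx c\bar p$, and \eqref{E4} gives $|c|\chi\preceq\eta$. Altogether
\[
\|u\|\preceq|c|+\eta\preceq\eta/\chi ,
\]
that is, $\chi\preceq e_\ell(E)$.

Conversely, take $p=\bar p$ and $\zeta=x_3^\ell$. Define $p_s^0$ and $p_s^+$ by equality in \eqref{split}, and put $\widetilde U_s=b_\ell U_s^0$ and $\widetilde Z_k=b_\ell Z$. Then \eqref{E1} and \eqref{E2} vanish by Proposition \ref{prop:rod}, and \eqref{E3} vanishes by the definition of $\bar p$. So $\|Eu\|=\|U_{s_*}\|\preceq\chi$, while $1\preceq\|u\|$.
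\end{proof}

Propositions \ref{prop:red} and \ref{prop:mach} combine to give the following.

\begin{corollary}\label{cor}
Let $N\geqslant3$. From a total machine and a rational $\beta\in[0,1)$ one can compute a simple system that satisfies \eqref{Kal} and has
\[
T_0=\limsup_{\ell\to\infty}\frac{\mathcal N(\ell)}{\ell^2}\,\log\frac{2+\lambda_\ell}{1+\beta\lambda_\ell}.
\]
\end{corollary}

\section{Null controllability and minimal times of system \eqref{syst}}

We first describe the only routine that has marked steps. Suppose that counter 1 holds $X$ tokens and counter 2 is empty. The \emph{sweep} repeats the following three operations, each of which uses one state:
\begin{itemize}
\item move all tokens from counter 1 to counter 2, by marked steps;
\item move one token from counter 2 to counter 3, or go to $s_*$ if there is none;
\item move all tokens from counter 2 to counter 1.
\end{itemize}
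It stops after $X(X+1)/2$ marked steps.

\begin{remark}\label{rem:ex}
The machine that moves all tokens from counter 3 to counter 1 and then sweeps has $\mathcal N(\ell)=\ell(\ell+1)/2$. In Corollary \ref{cor}, it gives $T_0=\log2$ for $\beta=1/4$, and $T_0=\infty$ for $\beta=0$. The second example also shows that the bound $C\ell^2\log\ell$ of Proposition \ref{prop:liou} has the right order for $N=3$.
\end{remark}

To obtain other times, the machine must compute the size of the sweep relative to $\ell$.

\begin{proposition}\label{prop:prog}
From an algorithm for a sequence $(\theta_k)_{k\geqslant1}$ of rationals in $[0,1]$, one can compute a total machine such that
\[
\limsup_{\ell\to\infty}\frac{\mathcal N(\ell)}{\ell^2}=\frac12\limsup_{k\to\infty}\theta_k .
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: arithmetic routines.} Between two routines, the first three counters hold $(X,0,\ell-X)$ with $X\geqslant1$. Let $d\geqslant2$ be a fixed integer. Each of the following routines uses finitely many states, none of them marked.

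\emph{Division by $d$.} Move the tokens from counter 1 to counter 2, counting them modulo $d$ in the state. If $d\nmid X$, move them back and report this. Otherwise send one token out of every $d$ to counter 1 and the others to counter 3.

\emph{Multiplication by $d$.} Move the tokens from counter 1 to counter 2. Return them one by one, each followed by $d-1$ tokens taken from counter 3. A token is missing in counter 3 at some moment exactly when $dX>\ell$. In this case, called \emph{overflow}, go to $s_*$.

\emph{Test of $2X\leqslant\ell$.} Move tokens to counter 2 alternately from counters 1 and 3, starting with counter 1, until one of them is found empty. It is counter 1 exactly when $2X\leqslant\ell$. Remember the answer in the state, and return the tokens alternately to counters 1 and 3, starting with counter 1. This restores $X$.

\textbf{Step 2: the machine.} The numbers $3^{-a}(7/5)^b$, with $a,b\in\N$, are dense in $(0,\infty)$, because $\log3/\log(7/5)$ is irrational. By searching, we compute pairs $(a(k),b(k))$ such that
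\[
\xi_k=3^{-a(k)}(7/5)^{b(k)}\leqslant1,\qquad|\xi_k^2-\theta_k|<1/k .
\]
Register programs, whose instructions are ``add one to a register'' and ``subtract one if possible, otherwise jump'', compute all recursive functions, and the translation is effective \cite[Chapter 11]{Min}. So we can write a register program that starts with empty registers, runs forever, and holds $a(k)$ and $b(k)$ in its first two registers at its $k$-th visit to a distinguished instruction. Let $1\leqslant j_1<j_2<\cdots$ be the numbers of instructions executed at these visits.

Assign the primes $3,5,11,13,\dots$ to the registers, leaving out $2$ and $7$. Let $Q_j$ be the product of these primes, each raised to the content of its register after $j$ instructions. Choose a prime $\varpi$ greater than twice each of them; in particular $\varpi>7$. One instruction changes one register by at most one, so
\begin{equation}\label{double}
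\varpi^{j+1}Q_{j+1}\geqslant2\,\varpi^jQ_j .
\end{equation}
Put $X_k=\varpi^{j_k}Q_{j_k}$. Then $X_{k+1}\geqslant2X_k$.

The machine first moves one token to counter 1, or stops if $\ell=0$. It simulates each instruction by a multiplication or a division by the prime of the register concerned, and then multiplies by $2$. Thus $X=2^jQ_j$ after $j$ instructions. At the $k$-th visit to the distinguished instruction it proceeds as follows.
\begin{itemize}
\item As long as $X$ is even, it divides by $2$ and multiplies by $\varpi$. This leads to $X=X_k$.
\item If $2X\leqslant\ell$, it changes the factors $\varpi$ back into factors $2$ in the same way and resumes the simulation.
\item If $2X>\ell$, it removes all factors $3$ and then changes each factor $5$ into a factor $7$, dividing before multiplying. This leads to $X=\xi_kX_k$. It then sweeps and stops.
\end{itemize}

\textbf{Step 3: the number of marked steps.} By \eqref{double} and $\xi_k\leqslant1$, all the values of $X$ up to the end of the $k$-th visit are at most $X_k$.

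Suppose that $X_k\leqslant\ell<2X_k$. Then no overflow occurs up to the end of that visit. The earlier tests succeed, because $2X_{k'}\leqslant X_k$ for $k'<k$, and the $k$-th test fails. So the machine stops with
\[
\mathcal N(\ell)=\tfrac12\,\xi_kX_k(\xi_kX_k+1).
\]
If $\ell$ lies in none of the intervals $[X_k,2X_k)$, every test that is reached succeeds. Since $2^jQ_j\to\infty$, the machine stops by overflow, and $\mathcal N(\ell)=0$.

Hence the machine is total. On $[X_k,2X_k)$ the ratio $\mathcal N(\ell)/\ell^2$ is largest at $\ell=X_k$, where it equals $\xi_k^2/2+o(1)$ as $k\to\infty$. The result follows.
\end{proof}

We can now prove the three main results.

\begin{proof}[Proof of Theorem \ref{main1}]
Condition \eqref{Kal} is necessary by Theorem \ref{thm:time}. If it holds, all the $\sigma_\mu$ are positive. Since $N\leqslant2$, Proposition \ref{prop:liou} gives $\log(1/\sigma_\mu)\leqslant C\sqrt\mu\,\log\mu$ for large $\mu$. So $T_0=0$ by \eqref{T0}.
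\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
It is clear that (2) implies (1).

Assume (1). The moments of $\mathfrak m$ are rational. Indeed, those with an odd exponent vanish, and in Pochhammer's notation
\[
\int x^{2\alpha}d\mathfrak m=\frac{\prod_i(1/2)_{\alpha_i}}{(1+\nu/2)_{|\alpha|}}.
\]
By Proposition \ref{prop:G}, $G_\mu$ is the kernel of $(L^*+\mu)^n$ in $\Pol_{\ell+2nq}^n$. We can therefore compute a rational basis of $G_\mu$, and the rational matrices of the two quadratic forms in \eqref{sigma}. So $\sigma_\mu$ is a real algebraic number that can be computed exactly from the data and $\mu$. Let $\mu_k$ be the $k$-th positive element of $\Lambda$, and compute a rational $t_k\geqslant0$ within $1/k$ of $\max(0,\mu_k^{-1}\log(1/\sigma_{\mu_k}))$. Then (3) follows from \eqref{T0}.

Assume (3). The case $\tau=\infty$ is covered by Remark \ref{rem:ex}. Otherwise choose an integer $K\geqslant1$ with $K\log2\geqslant2\tau$. Compute rationals $\theta_k\in[0,1]$ within $1/k$ of $\min(1,2t_k/(K\log2))$. Apply Corollary \ref{cor} to the machine of Proposition \ref{prop:prog}, with $\beta=2^{-K}$. We obtain a simple system that satisfies \eqref{Kal} and has
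\[
T_0=\tfrac12K\log2\cdot\limsup_k\theta_k=\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}]
By Theorem \ref{thm:time}, null controllability at every time means that all the $\sigma_\mu$ are positive and that
\[
\forall j\geqslant1\ \ \exists k\ \ \forall\mu\in\Lambda\cap[k,\infty):\quad\sigma_\mu\geqslant2^{-\mu/j}.
\]
Inequalities between real algebraic numbers are decidable. So this is a $\Pi^0_3$ property of the data.

Conversely, let $\mathsf A=\{e:\forall j\geqslant1\ \exists k\ \forall l\ \mathsf R(e,j,k,l)\}$ with $\mathsf R$ decidable, and fix $e$. Let $k(j,l)$ be the least $k\leqslant l$ such that $\mathsf R(e,j,k,l')$ holds for all $l'\leqslant l$. If there is none, put $k(j,l)=l+1$. This computable function is nondecreasing in $l$, and it is bounded in $l$ exactly when $\exists k\,\forall l\ \mathsf R(e,j,k,l)$.

Enumerate the pairs $(j,l)$ computably and without repetition. Assign to a pair the value $1/j$ if $k(j,l+1)>k(j,l)$, and the value $0$ otherwise. The resulting sequence tends to $0$ exactly when each value $1/j$ occurs finitely often, that is, exactly when $e\in\mathsf A$. Proposition \ref{prop:prog} and Corollary \ref{cor}, with $\beta=1/2$, now produce computably from $e$ a simple system that satisfies \eqref{Kal} and has $T_0=0$ if and only if $e\in\mathsf A$. This proves completeness.

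If a condition of one of the two forms in the statement were valid on these systems, every $\Pi^0_3$ set would be $\Sigma^0_2$. This contradicts the hierarchy theorem \cite[Chapter 14]{Rog}.
\end{proof}

\begin{remark}
The results contain a uniformly parabolic case. Take $\gamma=1/2$, and identify $\Omega$ with the upper hemisphere of $\mathbb S^N$ through $x_{N+1}=\sqrt\rho$. Up to a constant, $y\mapsto x_{N+1}y$ is unitary from $H$ onto $L^2$ of the hemisphere. It maps $V_\ell$ onto the spherical harmonics of degree $\ell+1$ that are odd in $x_{N+1}$, whose eigenvalue is $(\ell+1)(\ell+N)=\lambda_\ell+N$. So it turns $\M-N$ into the Dirichlet Laplacian, and it commutes with $A$, $B$ and $\mathbf 1_\omega$. The three theorems therefore hold for coupled heat equations on the hemisphere with Dirichlet conditions.
\end{remark}

\begin{remark}
For $N=2$, the rationality of $A$ cannot be dropped from Theorem \ref{main1}. The proofs of Theorem \ref{thm:time} and of \eqref{goal} allow real coefficients off the diagonal of $A$. For an irrational $\vartheta\in(0,1)$, take
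\[
E(u_1,u_2)=\big(u_2-J_{12}u_1,\ J_{12}u_2+\vartheta(\nu^2/4-\M)u_1\big).
\]
On $V_\ell$, the operator $J_{12}^2+\vartheta(\nu^2/4-\M)$ has the eigenvalues $\vartheta b_\ell^2/4-k^2$, where $0\leqslant k\leqslant\ell$ and $k\equiv\ell\pmod 2$. They are nonzero, so $0<e_\ell(E)\leqslant\min_k|\vartheta b_\ell^2/4-k^2|$. For each $\ell_0$, the numbers $4k^2/b_\ell^2$ with $\ell\geqslant\ell_0$ are dense in $[0,1]$. By Baire's theorem, we can choose $\vartheta$ so that $e_\ell(E)\leqslant\exp(-\ell^3)$ infinitely often. The associated system satisfies \eqref{Kal} and has $T_0=\infty$.
\end{remark}

\end{document}
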